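# Optimal Sensitivity Decay for Dynamic DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic DP-SGD (Du et al., 2021) shrinks its clipping threshold along a schedule fixed before training, expecting the gradients to shrink as well. We ask how fast such a schedule can shrink before the iterate stops following it. For strongly convex problems whose per-sample gradients vanish at the optimum, we answer with the exact leading constant. Over all predefined step sizes, thresholds, noise powers and sampling rates, the least Gaussian-DP budget $\mu$ that reduces the root-mean-square error of the last iterate by a factor $e^{\Lambda}$ satisfies

$$\Big(\frac{N\mu}{\kappa}\Big)^2=(1+o(1))\,\frac{d^2}{8}\,\chi\big(2\chi^{-1}(2\Lambda/d)\big),\qquad \chi(y)=\sinh y-y .$$

Here $N$ is the sample size, $d$ the dimension and $\kappa$ the condition number. A geometrically decaying threshold attains this value. It is optimal among all Gaussian-DP algorithms exactly when $d\gg\Lambda$. In fixed dimension, every predefined schedule pays order $\Lambda^2$, while an adaptive threshold pays order $\Lambda$.

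## 1 Introduction

DP-SGD (Abadi et al., 2016) clips each per-sample gradient and adds noise proportional to the clipping threshold. When gradients become small, a constant threshold wastes privacy budget. Du et al. (2021) proposed two remedies. Their *sensitivity-decay* method lowers the threshold geometrically, and their *growing-$\mu_t$* method lowers only the noise. Both schedules are fixed in advance, with rates found by grid search.

A predefined decay carries a risk. The remaining thresholds limit how far the gradients can still move the iterate. If noise pushes it beyond that distance, the run cannot recover. We ask what it costs to control this risk, and whether another schedule would cost less. Our contributions are as follows.

- We determine the optimal budget over **all** predefined schedules, with its leading constant, uniformly in the dimension. For a high-probability guarantee, the sensitivity-decay method is optimal. For mean-square error, geometric decay with a *decreasing* $\mu_t$ is optimal.
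- We determine the optimal budget over all Gaussian-DP algorithms. This identifies when a predefined schedule loses nothing. In low dimension, a simple adaptive threshold beats every predefined schedule by an unbounded factor.
- We show that vanilla DP-SGD and the growing-$\mu_t$ method need an exponentially larger budget than sensitivity decay.

## 2 Differential Privacy and Dynamic DP-SGD

Each record $x$ carries a convex loss $f(\cdot,x)$ on $\mathbb R^d$ with $Q$-Lipschitz gradient, and every such loss is allowed. The *null* record has zero loss. Two data sets of size $N$ are neighbors if one is obtained from the other by replacing a record with the null record.

**Definition 1** (Dong et al., 2019). An algorithm $\mathcal A$ is $\mu$-GDP if, for all neighbors $X,X'$ and events $E$,
$$\mathbb P(\mathcal A(X)\in E)\le \Phi\big(\Phi^{-1}(\mathbb P(\mathcal A(X')\in E))+\mu\big),$$
where $\Phi$ is the standard normal distribution function.

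We use three facts from that work. Adding $\mathcal N(0,\sigma^2I)$ to a statistic of sensitivity $C$ is $(C/\sigma)$-GDP. Post-processing preserves GDP. Squared parameters add under adaptive composition.

A *predefined schedule* consists of a horizon $T$ and positive sequences $\eta_t,C_t,\sigma_t$ and $p_t\le1$, all chosen without seeing the data. Step $t$ puts each record in a batch $X_t$ independently with probability $p_t$, and sets
$$\theta_{t+1}=\theta_t-\frac{\eta_t}{p_tN}\Big[\xi_t+\sum_{x\in X_t}\mathrm{CL}(g_x;C_t)\Big],\qquad \xi_t\sim\mathcal N(0,\sigma_t^2I). \tag{1}$$
Here $g_x=\nabla f(\theta_t,x)$ and $\mathrm{CL}(g;C)=g\min(1,C/\|g\|)$. The output is $\theta_{T+1}$. This is Algorithm 3 of Du et al., with $\eta$ and $p$ also allowed to vary.

Put $\mu_t=C_t/\sigma_t$ and
$$\bar\mu^2=\sum_tp_t^2\mu_t^2\ \le\ \mu_{\rm tot}^2=\sum_tp_t^2(e^{\mu_t^2}-1).$$
With full batches, (1) is $\bar\mu$-GDP. With subsampling, $\mu_{\rm tot}$ is the central-limit accountant of Du et al., which is an approximation. Our lower bounds apply to the smaller quantity $\bar\mu$. Our upper bounds hold at every sampling rate $p\in[1/N,1]$, with $\mu_{\rm tot}/\bar\mu\to1$. The results therefore hold both for exact full-batch GDP and for the central-limit accountant.

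**Motivations of this work.** Sensitivity decay rests on the premise that per-sample gradients vanish as training converges. We study a class in which this premise holds. Let $L=\frac1N\sum_if(\cdot,x_i)$. Let $\mathcal P$ consist of the data sets for which $L$ is $\lambda$-strongly convex and its minimizer $\theta^*$ satisfies
$$\|\theta^*-\theta_1\|\le R,\qquad \nabla f(\theta^*,x_i)=0\ \text{ for all } i .$$
Consistent full-rank least squares is an example. The parameters $Q,\lambda,R$ are public. Write $\kappa=Q/\lambda$ and $r_t=\|\theta_t-\theta^*\|$, and assume that $n=N/\kappa$ is an integer.

The **cost** of a schedule is $B=n^2\bar\mu^2$. The cost of a general $\mu$-GDP algorithm is $n^2\mu^2$. We seek the least cost of guaranteeing one of the following on all of $\mathcal P$:
$$\mathbb E\,r_{T+1}^2\le R^2e^{-2\Lambda}, \tag{MS}$$
$$\mathbb P(r_{T+1}>Re^{-\Lambda})\le\beta. \tag{HP}$$
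For a general algorithm, its output replaces $\theta_{T+1}$. All limits are taken as $\Lambda\to\infty$, with $d,N,\kappa$ varying arbitrarily. The letter $K$ denotes positive absolute constants.

## 3 Sensitivity-Decay Methods

### 3.1 The Cost of One Factor of $e$

For $d>0$ and $k\ge0$, let $y=\chi^{-1}(k/d)$ and define
$$\Gamma(d,k)=d(1+\cosh y)=k+d(1+y+e^{-y}).$$
This function is increasing in $k$ and homogeneous of degree one. It extends continuously to $d=0$, and
$$\Gamma(d,0)=2d,\qquad \Gamma(0,k)=k,\qquad 2d+k\le\Gamma(d,k)\le K(d+k). \tag{2}$$
For $d,k>0$, put $c=d/(2\Gamma)$ and $F(u)=1-u-c/u$. On $(0,\infty)$, $F$ is positive exactly between its roots $u^\pm=1/(1+e^{\mp y})$, and $c<u^-<u^+<1$. Direct calculation gives
$$\log\frac{u^+}{u^-}=y,\qquad u^+-u^-=\frac{d\sinh y}{\Gamma},\qquad 2\Gamma\int_{u^-}^{u^+}F=k. \tag{3}$$

The following picture motivates these definitions. Suppose the schedule spends $\Gamma$ each time the threshold falls by a factor $e$. Let $u$ be the error divided by the distance the iterate can still travel. Then $u$ behaves like a diffusion with drift $-F(u)$ and variance rate $1/\Gamma$. It stays near $u^-$ and escapes past $u^+$ at a rate of about $e^{-k}$. If less than $2d$ is spent, there is no stable point.

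### 3.2 Predefined Decay

> **Algorithm 1 (Predefined sensitivity decay)**
>
> **Require:** $\ell\ge1$, horizon $T$, rate $p\in[1/N,1]$, and $h_1\ge\dots\ge h_{T+1}>0$.
> 1. Set $\gamma=\ell/T$, $\Gamma_t=\Gamma(d,h_t)$ and $u_0=d/(2\Gamma_1)$.
> 2. Set $\eta=\gamma/(\lambda u_0)$, $C_t=QRe^{-\gamma(t-1)}$, $\mu_t=\sqrt{\gamma\Gamma_t}/(pn)$ and $\sigma_t=C_t/\mu_t$.
> 3. Run (1) for $t=1,\dots,T$.

The cost is $\gamma\sum_{t\le T}\Gamma_t$. For constant $h_t$, this is the sensitivity-decay method of Du et al. with total decay $\rho_c=e^\ell$. The following guarantee is proved in Appendix A.1.

**Proposition 1.** *There is an absolute constant $K_0$ such that, if $T\ge K_0\kappa^2\ell^3\Gamma_1^6$, the following hold on $\mathcal P$.*

*(a) $\mu_{\rm tot}^2\le(1+\ell^{-2})\bar\mu^2$.*

*(b) If $h_t\equiv h$, then $\mathbb P(r_{T+1}>Re^{-\ell}/u_0)\le K\ell\,\Gamma_1e^{-h}$.*

*(c) If $h_t=2\gamma(T+1-t)+\log(2d)$, then $\mathbb E\,r_{T+1}^2\le K\ell^4e^{-2\ell}R^2$.*

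*They remain true if the condition $\nabla f(\theta^*,x_i)=0$ is weakened to*
$$\zeta:=\frac1N\sum_i\|\nabla f(\theta^*,x_i)\|\le\lambda Re^{-\ell}/\Gamma_1 .$$

### 3.3 Decay with Backtracking

An adaptive method can detect that the threshold has become too small, and raise it again. Let $R_j=R(2\kappa)^{-j}$ and $j_0=\lceil2\Lambda\rceil+3$.

> **Algorithm 2 (Sensitivity decay with backtracking)**
>
> Start with a stack holding $\theta_1$ at level $0$. Repeat the following $M$ times, with $\theta$ the top point and $j$ its level.
> 1. If $j\ge1$, count the records with $\|\nabla f(\theta,x)\|>QR_{j+1}$ and add $\mathcal N(0,(n/16)^2)$. If the result exceeds $n/4$, pop $\theta$ and end the round.
> 2. Run full-batch Algorithm 1 from $\theta$, tuned to reduce an error of $R_j$ to $R_{j+2}$ with probability $0.999$. Push its output.
>
> Among the points above level $j_0$, select one that is within $2R_{j_0}$ of more than half of them. If none exists, select $\theta_1$. Output its projection onto the ball of radius $R$ about $\theta_1$.

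**Proposition 2.** *For $\Lambda\ge1$ and a suitable $M=O(\Lambda)$, Algorithm 2 satisfies (MS) at cost at most $K_\kappa d\Lambda$, where $K_\kappa$ depends only on $\kappa$.*

The proof is in Appendix A.2.

## 4 Theoretical Analysis

Our main results show that no predefined schedule improves on Algorithm 1. They are proved in Appendices A.3–A.5.

**Theorem 1.** *The infimal cost of a predefined schedule satisfying (MS) is*
$$(1+o(1))\int_0^\Lambda\Gamma(d,2s)\,ds=(1+o(1))\,\frac{d^2}{8}\,\chi\big(2\chi^{-1}(2\Lambda/d)\big).$$
*Algorithm 1 attains it with the sequence $h_t$ of Proposition 1(c).*

**Theorem 2.** *Let $\beta\to0$ with $\log\log(1/\beta)=o(\Lambda)$. The infimal cost of a predefined schedule satisfying (HP) is*
$$(1+o(1))\,\Lambda\,\Gamma\big(d,\log(\Lambda/\beta)\big).$$
*The sensitivity-decay method attains it with constant $\eta$, $p$ and $\mu_t$.*

We compare these values with those of a larger and a smaller class of algorithms. The proofs are in Appendices A.6 and A.7.

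**Theorem 3.** *The infimal cost of an arbitrary GDP algorithm satisfying (MS) is $(2+o(1))(d+2)\Lambda$. Every GDP algorithm satisfying (HP) with $\beta\le1/2$ costs at least $(2-o(1))d\Lambda$.*

**Proposition 3.** *Let $\Lambda\ge3$. Suppose $\eta,C,p$ are constant and $\mu_t=\mu_0\rho_\mu^{t/T}$ with $\rho_\mu\ge1$. Then (MS) requires $B\ge e^\Lambda/(K\Lambda^2)$.*

The leading-order costs of (MS) are summarized below.

| Method | $d\gg\Lambda$ | $d\ll\Lambda$ |
|---|---|---|
| Vanilla or growing-$\mu_t$ | $\Omega(d\Lambda+e^\Lambda/\Lambda^2)$ | $\Omega(e^\Lambda/\Lambda^2)$ |
| Best predefined schedule | $2d\Lambda$ | $\Lambda^2$ |
| Algorithm 2, for fixed $\kappa$ | $O(d\Lambda)$ | $O(d\Lambda)$ |
| Best GDP algorithm | $2d\Lambda$ | $2(d+2)\Lambda$ |

**Remark on adaptivity.** By (2), the integral in Theorem 1 is at least $2d\Lambda+\Lambda^2$. Predefined schedules are therefore asymptotically optimal among GDP algorithms for (MS) if and only if $d/\Lambda\to\infty$. In fixed dimension, their best mean-square error is $R^2\exp(-(2+o(1))N\mu/\kappa)$, while the exponent of Algorithm 2 is quadratic in $N\mu$. For (HP), sensitivity decay is optimal among all GDP algorithms whenever $d\gg\log(\Lambda/\beta)$.

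**Remark on the allocation of $\mu_t$.** Du et al. let $\mu_t$ grow in their algorithm, while minimizing their utility bound suggests $\mu_t\propto\sqrt{C_t}$. Our allocation for (MS) lies between these:
$$\mu_t^2\propto\Gamma\big(d,\ 2\log(C_t/C_{T+1})+\log 2d\big).$$
An early escape leaves a larger error than a late one, so early steps receive more budget. In high dimension the allocation is nearly flat.

**Remark on scope.** The lower bounds for schedules concern the last iterate and a budget computed by composition. They do not cover momentum, post-processing of the trajectory, or hidden-state accounting. The lower bounds in Theorem 3 cover all of these, but concern GDP rather than a single pair $(\epsilon,\delta)$. The algorithm attaining Theorem 3 is not computationally efficient. The horizon in Proposition 1 is polynomial, and we have not optimized it.

## 5 Related Work

**Noise and clipping schedules.** Du et al. (2021), Wu et al. (2021) and Hong et al. (2022) derive noise allocations by minimizing upper bounds on the error. Biccari and Song (2026) treat the noise schedule as an open-loop control at a fixed threshold, and obtain an explicit law in a linear-quadratic reduction. Bombari et al. (2025) obtain optimal rates for noisy linear regression using a constant threshold and decaying step sizes. Andrew et al. (2021) and Varshney et al. (2022) choose thresholds adaptively. We know of no earlier sharp lower bound over all joint schedules of the clipped dynamics in our setting.

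**Shrinking the sensitivity.** The closest work is Asi et al. (2022), who shrink both the domain and the Lipschitz constant for interpolation problems with quadratic growth. Their bound contains the privacy term $\exp(-\tilde\Theta(N\epsilon/(\kappa\sqrt{d\log(1/\delta)})))$. For $d\gg\Lambda$, our exponent $N^2\mu^2/(\kappa^2d)$ is essentially the square of theirs, and its constant is exact. They bound the population loss, however, whereas we treat the empirical problem. Das et al. (2023) study constant thresholds under interpolation.

For mean estimation, CoinPress (Biswas et al., 2020) shrinks a clipping ball in stages, and packing bounds for concentrated DP go back to Bun and Steinke (2016). The order $d\Lambda$ is familiar from that setting. What is new here is the exact cost, its optimality over all schedules, and the unavoidable $\Lambda^2$ term.

**Borrowed ideas.** Geometric refinement of an error through Gaussian noise is the idea of the feedback code of Schalkwijk and Kailath (1966). Algorithm 2 combines the clipped-gradient count of Andrew et al. with the backtracking of Feige et al. (1994). Theorem 3 uses a standard packing argument and a distance-to-instability construction in the spirit of Dwork and Lei (2009).

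## 6 Conclusions

On strongly convex interpolation problems, lowering the clipping threshold by a factor $e$ costs $\Gamma(d,k)$, where $e^{-k}$ is the tolerated risk of losing the iterate. Geometric decay attains this cost, and no predefined schedule improves on it. The resulting method is optimal among all GDP algorithms in high dimension. In low dimension, adapting the threshold saves an unbounded factor.

## A Appendix

### A.1 Proof of Proposition 1

We work under the weaker assumption on $\zeta$. The condition on $T$ gives $\gamma\le1/(K_0\kappa^2\ell^2\Gamma_1^6)$. Hence $\mu_t^2\le\gamma\Gamma_1\kappa^2\le\ell^{-2}$, and (a) follows from $e^x-1\le x+x^2$ on $[0,1]$.

**Rescaling.** Put $S_t=C_t/(Qu_0)$ and $U_t=(\theta_t-\theta^*)/S_t$. Then $\|U_1\|\le u_0$ and
$$U_{t+1}=e^\gamma\Big(U_t-\gamma b_t+\sqrt{\gamma/\Gamma_t}\,Z_t\Big),\qquad b_t=\frac{\kappa}{pNC_t}\sum_{x\in X_t}\mathrm{CL}(g_x;C_t), \tag{4}$$
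where $Z_t\sim\mathcal N(0,I)$. Let $\omega_t=\kappa\zeta/C_t$. The assumption on $\zeta$ gives $\omega_t\le1$ and $\sum_t\gamma\omega_t\le1/\Gamma_1$.

The vectors $g_x-\nabla f(\theta^*,x)$ have norm at most $Qr_t$. Their inner products with $\theta_t-\theta^*$ are nonnegative and have average at least $\lambda r_t^2$. Clipping multiplies each of these vectors by at least $\min(1,C_t/(Qr_t))$. Since clipping is also 1-Lipschitz,
$$\langle\mathbb E_tb_t,U_t\rangle\ge\|U_t\|\big(\min(1,\|U_t\|/u_0)-\omega_t\big), \tag{5}$$
where $\mathbb E_t$ conditions on the history before step $t$.

**The potential.** Let $F_t$ and $u_t^\pm$ be as in Section 3.1 with $k=h_t$. Note that $u_t^-\ge u_0$. Define
$$\Psi_t(u)=2\Gamma_t\int_0^u(F_t)_+=\int_0^u\Big(2\Gamma_t(1-s)-\frac ds\Big)_+ds,\qquad \varphi_t(u)=1+\int_0^u(e^{\Psi_t}-1).$$
Both functions are nonincreasing in $t$. Moreover, $\Psi_t$ is $2\Gamma_1$-Lipschitz, vanishes on $[0,u_t^-]$, and equals $h_t$ on $[u_t^+,\infty)$ by (3).

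For $u\le1$ we have $e^{\Psi_t(u)}\le1+2\Gamma_1\int_0^ue^{\Psi_t}\le1+2\Gamma_1\varphi_t(u)$. Since $\Psi_t$ is constant beyond $1$,
$$e^{\Psi_t(u)}\le3\Gamma_1\varphi_t(u)\qquad\text{for all }u\ge0. \tag{6}$$

Let $H_t(U)=\varphi_t(\|U\|)$. It is constant on $\|U\|\le u_0$, and $1/u_0\le2\Gamma_1$. Also $|\Psi_t''|\le K\Gamma_1^2$ almost everywhere. Thus $H_t$ is $C^2$ with locally Lipschitz Hessian. Its first, second and almost-everywhere third derivatives have operator norms at most
$$e^{\Psi_t},\qquad 2\Gamma_1e^{\Psi_t},\qquad K\Gamma_1^2e^{\Psi_t},$$
respectively.

**One step.** Say that the run *escapes* at the first $t\le T+1$ with $\|U_t\|>u_t^+$. Let $\tau$ be this time, with $\tau=T+1$ if there is no escape. On $\{\tau>t\}$, the increment $\Delta_t=U_{t+1}-U_t$ satisfies
$$\|\Delta_t\|\le K\sqrt\gamma\,\Big(1+\frac{|X_t|}{pN}+\frac{\|Z_t\|}{\sqrt d}\Big).$$
The exponential of the bracket has expectation at most $K$, because $pN\ge1$. For large $K_0$, therefore,
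$$\mathbb E_t\big[\|\Delta_t\|^3e^{2\Gamma_1\|\Delta_t\|}\big]\le K\gamma^{3/2}. \tag{7}$$
Also $\mathbb E_t\|b_t\|^2\le2\kappa^2$. Taylor's formula now gives, with the right side evaluated at $U_t$,
$$\mathbb E_tH_t(U_{t+1})\le H_t+\gamma\Big[\langle\nabla H_t,U_t-\mathbb E_tb_t\rangle+\frac{\operatorname{tr}\nabla^2H_t}{2\Gamma_t}\Big]+Ke^{\Psi_t}\big(\gamma^2\kappa^2\Gamma_1+\gamma^{3/2}\Gamma_1^2\big).$$

The square bracket vanishes if $u=\|U_t\|\le u_t^-$. For $u_t^-\le u\le u_t^+$, use (5) and $\operatorname{tr}\nabla^2H_t=\varphi_t''+(d-1)\varphi_t'/u$. The bracket is then at most
$$(\omega_t-F_t)(e^{\Psi_t}-1)+F_te^{\Psi_t}\le1+\omega_te^{\Psi_t}.$$
By (6) and $H_{t+1}\le H_t$, it follows that on $\{\tau>t\}$,
$$\mathbb E_tH_{t+1}(U_{t+1})\le(1+\varepsilon_t)H_t(U_t)+\gamma,\qquad \varepsilon_t=K\Gamma_1\big(\gamma\omega_t+\gamma^2\kappa^2\Gamma_1+\gamma^{3/2}\Gamma_1^2\big).$$
We have $\sum_t\varepsilon_t\le K$ and $H_1(U_1)=1$. Iterating for the stopped process gives
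$$\mathbb E H_\tau(U_\tau)\le K\ell. \tag{8}$$

**Part (b).** The event in (b) is $\|U_{T+1}\|>1$, which implies escape. On escape, (6) gives $H_\tau(U_\tau)\ge e^{h}/(3\Gamma_1)$. Markov's inequality and (8) prove (b).

**Part (c).** Here $S_t^2=S_{T+1}^2e^{h_t}/(2d)$, and (2) gives $\Gamma_1/d\le K\ell$. We have
$$S_\tau^2\le\frac{3\Gamma_1}{2d}S_{T+1}^2H_\tau(U_\tau).$$
This follows from (6) on escape, and from $H_\tau\ge1$ otherwise. Hence $\mathbb ES_\tau^2\le K\ell^2S_{T+1}^2$.

If $\|U_\tau\|>2$, then $\|\Delta_{\tau-1}\|>1$ and $\|U_\tau\|\le2\|\Delta_{\tau-1}\|$. By (7) and $\Gamma_1\ge2\ell$,
$$\mathbb E r_\tau^2\le4\,\mathbb ES_\tau^2+K\gamma^{3/2}e^{-2\Gamma_1}\sum_tS_{t+1}^2\le K\ell^2S_{T+1}^2 .$$
At every step, including those after $\tau$, (4) and (5) give
$$\mathbb E_tr_{t+1}^2\le(1+\gamma\omega_t)r_t^2+K\gamma S_t^2.$$
Since $\sum_{s\ge t}\gamma S_s^2\le KS_t^2$, we obtain
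$$\mathbb Er_{T+1}^2\le K\,\mathbb E(r_\tau^2+S_\tau^2)\le K\ell^2S_{T+1}^2.$$
Finally, $S_{T+1}=Re^{-\ell}/u_0\le K\ell Re^{-\ell}$. ∎

### A.2 Proof of Proposition 2

For step 2, use Proposition 1(b) with $h=K'd$ and $\ell=2\log(2\kappa)+\log(1/u_0)$. If $K'$ is large enough in terms of $\kappa$, the failure probability is at most $10^{-3}$ for every $d$. The cost is $O_\kappa(d)$. The count has sensitivity one and costs $256$. By composition, the total cost is $O_\kappa(dM)$.

Call a point at level $j\ge1$ *good* if its error is at most $R_{j+1}$. At a good point the true count is zero. At a point with error $r>R_j$,
$$\lambda r\le\|\nabla L\|\le QR_{j+1}+Qr\cdot\frac{\text{count}}N .$$
Since $QR_{j+1}=\lambda R_j/2$, the count is then at least $n/2$.

Call a round *faulty* if it pops a good point or pushes a point that is not good. A faulty round requires count noise of size at least $n/4$, or a failure of Algorithm 1 from a start with error at most $R_j$. Its conditional probability is thus at most $0.002$. By Azuma's inequality, at most $M/8$ rounds are faulty, except with probability $e^{-M/K}$.

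Consider the number of good points minus the number of other points above level $0$. It rises by one in a non-faulty round and falls by one in a faulty round. On the event above, it ends at $3M/4$ or more. If $M\ge2j_0$, good points therefore form a strict majority above level $j_0$.

Each of these good points is eligible for selection. Every eligible point is within $2R_{j_0}$ of one of them, so it has error at most $3R_{j_0}\le Re^{-\Lambda}/2$. After projection, the mean-square error is at most $R^2e^{-2\Lambda}/4+4R^2e^{-M/K}$. A suitable $M=O(\Lambda)$ gives (MS). ∎

### A.3 Proof of the Upper Bounds in Theorems 1 and 2

For Theorem 1, apply Proposition 1(c) with $\ell=\Lambda+3\log\Lambda$. This gives (MS) for large $\Lambda$, at cost at most
$$\int_0^\ell\Gamma(d,2s+2\gamma+\log2d)\,ds.$$
The shift $2\gamma+\log2d$ is $o(d+\Lambda)$. By homogeneity and uniform continuity on compact sets, it changes the integrand by $o(d+\Lambda)$. By (2), $\int_0^\Lambda\Gamma(d,2s)ds\ge\Lambda(2d+\Lambda)$. Both the shift and the range $[\Lambda,\ell]$ are therefore negligible.

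For the closed form, substitute $2s=d\chi(y)$ and put $Y=\chi^{-1}(2\Lambda/d)$. Then
$$\int_0^\Lambda\Gamma(d,2s)\,ds=\frac{d^2}2\int_0^Y\sinh^2y\,dy=\frac{d^2}8\chi(2Y).$$

For Theorem 2, let $k=\log(\Lambda/\beta)$. Apply Proposition 1(b) with $h=k+\sqrt{d+k}$ and $\ell=\Lambda+\log(1/u_0)$. Since $1/u_0\le K(1+k)$, we have $\ell=(1+o(1))\Lambda$. The failure probability is at most $K\beta(d+k)e^{-\sqrt{d+k}}$, which is eventually below $\beta$. The cost is $\ell\,\Gamma(d,h)=(1+o(1))\Lambda\Gamma(d,k)$. ∎

### A.4 Two Lemmas for the Lower Bounds

Rescale so that $R=1$. Let $X^\circ$ consist of $n$ copies of the loss $\frac Q2\|\theta-\theta^*\|^2$ and $N-n$ null records, with $r_1=1$. Then $X^\circ\in\mathcal P$. For any predefined schedule, put
$$a_t=\frac{\eta_tC_t}{\kappa},\qquad v_t=\Big(\frac{\eta_t\sigma_t}{p_tN}\Big)^2,\qquad V_t=\sum_{s=t}^Tv_s .$$
Define $w(x)=a_t/v_t$ on $(V_{t+1},V_t]$ and $w=0$ beyond $V_1$. Then
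$$\int_0^\infty w^2=\sum_t a_t^2/v_t=B .$$
If $n_t$ non-null records are sampled at step $t$, the gradient part of that step has length at most $A_t=\eta_tC_tn_t/(p_tN)$. Note that $\mathbb EA_t=a_t$.

**Lemma 1.** *The run on $X^\circ$ can be realized together with a standard real Brownian motion $W$, independent of the batches, such that the following holds almost surely. For every nonincreasing Lipschitz $m:[0,\infty)\to[0,\infty)$,*
$$m(0)\,r_{T+1}\ge m(V_1)-\sum_tm(V_t)A_t+\int_0^{V_1}m(V_1-s)\,dW_s+\sqrt{d-1}\int_0^{V_1}\sqrt{-2mm'} .$$

*Proof.* Draw all batches at time zero. Start a process $Y$ at $\theta_1-\theta^*$. At time $V_1-V_t$ it jumps by the gradient part of step $t$. It then follows the increments of a standard $d$-dimensional Brownian motion $\mathbf W$ for time $v_t$. Thus $Y_{V_1}=\theta_{T+1}-\theta^*$.

By Lévy's characterization, $W=\int\langle Y/\|Y\|,d\mathbf W\rangle$ is a Brownian motion in a filtration that contains the batches at time zero. It is therefore independent of them. Between jumps, the Bessel equation for $d\ge2$ and Tanaka's formula for $d=1$ give
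$$d\|Y\|\ge dW+\frac{d-1}{2\|Y\|}\,ds .$$
The $t$-th jump lowers $\|Y\|$ by at most $A_t$. Integrate the product of $\|Y_s\|$ and the nondecreasing function $\tilde m(s)=m(V_1-s)$ by parts, and use
$$\tilde m'\|Y\|+\frac{(d-1)\tilde m}{2\|Y\|}\ge\sqrt{2(d-1)\tilde m\tilde m'} .$$
The integrals against $W$ can be defined pathwise by parts, so the conclusion holds for all $m$ simultaneously. ∎

Let $\mathcal M$ be the set of nonzero, nonincreasing, Lipschitz, compactly supported functions on $[0,\infty)$. For $m\in\mathcal M$, define
$$I(m)=\int_0^\infty \frac{m(x)}{\sqrt x}\,dx,\qquad J(m)=\int_0^\infty\sqrt{-2mm'} .$$
The quantities $\|m\|_2$, $I(m)$ and $J(m)$ are invariant under $m\mapsto x_0^{-1/2}m(\cdot/x_0)$.

**Lemma 2.** *For all real $d,k\ge0$,*
$$\sup_{m\in\mathcal M}\frac{\sqrt{2k}\,\|m\|_2+\sqrt d\,J(m)}{I(m)}\ge\sqrt{\Gamma(d,k)/2}.$$

*Proof.* First let $d,k>0$, and use the notation of Section 3.1. Let $u(s)$, $s\in\mathbb R$, solve $u'=F(u)$ and increase from $u^-$ to $u^+$. Define
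$$m_*(e^{-2s})=e^sF(u(s)).$$
Its logarithmic derivative in $s$ is $1+F'(u)=c/u^2\ge c$. Hence $m_*$ decreases from $\infty$ to $0$ on $(0,\infty)$. Substituting $x=e^{-2s}$ and using (3),
$$\|m_*\|_2^2=2\int_{u^-}^{u^+}F=\frac k\Gamma,\qquad I(m_*)=2(u^+-u^-)=\frac{2d\sinh y}\Gamma,\qquad J(m_*)=2\sqrt c\int_{u^-}^{u^+}\frac{du}u=2\sqrt c\,y .$$
The numerator equals $\sqrt{2/\Gamma}\,(k+dy)=\sqrt{2/\Gamma}\,d\sinh y$. The ratio is therefore $\sqrt{\Gamma/2}$.

The truncations $\min((m_*-1/i)_+,i)$ lie in $\mathcal M$. As $i\to\infty$, all three functionals converge to those of $m_*$ by monotone convergence.

The function $m_*$ depends on $(d,k)$ only through $y$. We have $\|m_*\|_2/I(m_*)\to1/2$ as $y\to\infty$, and $J(m_*)/I(m_*)\to1$ as $y\to0$. These limits give the cases $d=0$ and $k=0$. ∎

### A.5 Proof of the Lower Bounds in Theorems 1 and 2

We show that each range of scales needs its own share of the budget. Put $x(j)=e^{-2j}/d$.

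**Lemma 3.** *Fix $0\le\alpha_0<\alpha_1\le1$. Consider a sequence of schedules with $\Lambda\to\infty$ and $B\le de^{o(\Lambda)}$. Suppose that on $X^\circ$,*
$$\mathbb P(r_{T+1}>e^{-\alpha_1\Lambda})\le\beta,\qquad \beta\to0 .$$
*Let $k=\log(\Lambda/\beta)$ and $\Gamma=\Gamma(d,k)$. Then*
$$\int_{x(\alpha_1\Lambda)}^{x(\alpha_0\Lambda)}w^2\ge(1-o(1))(\alpha_1-\alpha_0)\Lambda\Gamma .$$

*Proof.* Suppose instead that, along a subsequence, the integral is at most $\vartheta^2(\alpha_1-\alpha_0)\Lambda\Gamma$ for some $\vartheta\in(0,1)$. Passing to a further subsequence, assume $(d/\Gamma,k/\Gamma)\to(\bar d,\bar k)$. Then $\Gamma(\bar d,\bar k)=1$. Note that $\Gamma\ge k\to\infty$.

**Test functions.** Fix $\vartheta<\vartheta_1<\vartheta_2<1$. By Lemma 2 and scale invariance, there are $\xi\in(0,1/2)$ and $m\in\mathcal M$, supported in $[0,1]$ with $\|m\|_2=1$, such that
$$\sqrt{2\bar k}+\sqrt{\bar d}\,J>\vartheta_2I/\sqrt2+3\xi, \tag{9}$$
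where $I=I(m)$ and $J=J(m)$. Choose $\alpha_0<\alpha_0'<\alpha_1'<\alpha_1$ with $\vartheta(\alpha_1-\alpha_0)<\vartheta_1(\alpha_1'-\alpha_0')$. For real $j\in\Omega=[\alpha_0'\Lambda,\alpha_1'\Lambda]$, let
$$m_j=x(j)^{-1/2}m(\cdot/x(j)).$$

Eventually $V_1\ge1/(16B)$. Otherwise $\mathbb E\sum_tA_t\le\sqrt{BV_1}<1/4$. Lemma 1 with the constant function $1$ would then give $r_{T+1}\ge1/2$ with probability at least $1/4$, contrary to the hypothesis.

Thus $V_1\ge e^{-o(\Lambda)}/d$, and eventually every $m_j$ is supported in $[0,V_1]$. Put
$$D_j=\sum_tm_j(V_t)A_t,\qquad G_j=\int_0^{V_1}m_j(V_1-s)\,dW_s .$$
The $G_j$ are jointly Gaussian, standard, and independent of the batches. Since $\int m\le1$,
$$\mathbb EG_jG_{j'}=\int m_jm_{j'}\le m(0)e^{-|j-j'|}. \tag{10}$$
Also $m_j(0)e^{-\alpha_1\Lambda}=o(\sqrt d)$ uniformly on $\Omega$. By Lemma 1, the event $r_{T+1}\le e^{-\alpha_1\Lambda}$ therefore implies
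$$G_j\le D_j-\sqrt{d-1}\,J+o(\sqrt\Gamma)\qquad\text{for all }j\in\Omega. \tag{11}$$

**Many scales have little drift.** Since $m_j$ is nonincreasing, $\mathbb ED_j\le\int m_jw$. Let $\bar m=\int_\Omega m_j\,dj$. It vanishes beyond $x(\alpha_0\Lambda)$ and satisfies
$$\bar m(x)\le\frac{I}{2\sqrt x},\qquad \bar m(x)\le m(0)\sqrt d\,e^{\alpha_1'\Lambda}.$$
The first bound follows by changing the variable $j$ to $x/x(j)$. Use it above $x(\alpha_1\Lambda)$, and use the second bound below. By Cauchy–Schwarz,
$$\int\bar mw\le\frac I2\sqrt{2(\alpha_1-\alpha_0)\Lambda}\cdot\vartheta\sqrt{(\alpha_1-\alpha_0)\Lambda\Gamma}+m(0)e^{-(\alpha_1-\alpha_1')\Lambda}\sqrt B .$$
The last term is $o(\sqrt d)$. Eventually, therefore,
$$\frac1{|\Omega|}\int_\Omega\mathbb ED_j\,dj\le\vartheta_1I\sqrt{\Gamma/2}.$$

Call $j$ *weak* if $D_j\le\vartheta_2I\sqrt{\Gamma/2}$, and put $q=(1-\vartheta_1/\vartheta_2)/2$. By Markov's inequality, the expected fraction of weak $j$ is at least $2q$. Hence, with probability at least $q$ over the batches, the weak set has measure at least $q|\Omega|$. Condition on such batches.

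By (9), (11) and $\Gamma\ge k$, for large $\Lambda$ the event $r_{T+1}\le e^{-\alpha_1\Lambda}$ forces
$$G_j\le\sqrt{2k}-2\xi\sqrt\Gamma\le z:=(\sqrt2-2\xi)\sqrt k\qquad\text{for every weak }j. \tag{12}$$

**Some weak scale fails too often.** Fix $\Delta>0$ so large that $\rho=m(0)e^{-\Delta}<1$ and $z/\sqrt{1-\rho}\le(\sqrt2-\xi)\sqrt k$. A maximal $\Delta$-separated set of weak scales has $M\ge q|\Omega|/(2\Delta)$ elements.

Slepian's inequality (1962) states that raising the correlations of a centered unit-variance Gaussian vector makes its maximum stochastically smaller. By (10), we may compare the selected $G_j$ with $\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_i$, where $Z_0,\dots,Z_M$ are independent standard normals. Restricting to $Z_0\ge0$ shows that (12) fails with conditional probability at least
$$\tfrac12\Big(1-\exp\big(-M\,\Phi(-(\sqrt2-\xi)\sqrt k)\big)\Big).$$
Since $(\sqrt2-\xi)^2/2<1-\xi$, the normal tail here is eventually at least $e^{-(1-\xi)k}=e^{\xi k}\beta/\Lambda$. Also $M/\Lambda$ is bounded below. Thus, for a fixed $q'>0$,
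$$\mathbb P(r_{T+1}>e^{-\alpha_1\Lambda})\ge q'\min(1,e^{\xi k}\beta).$$
This eventually exceeds $\beta$, a contradiction. ∎

**Theorem 2.** We may assume $B\le\Lambda\Gamma(d,k)$, since otherwise there is nothing to prove. By (2) and the condition on $\beta$, we then have $B\le de^{o(\Lambda)}$. Apply Lemma 3 with $\alpha_0=0$ and $\alpha_1=1$. ∎

**Theorem 1.** As before, we may assume $B\le K\Lambda(d+\Lambda)\le de^{o(\Lambda)}$. Fix an integer $P\ge2$. For $1\le i<P$, (MS) and Markov's inequality give
$$\mathbb P(r_{T+1}>e^{-i\Lambda/P})\le e^{-2\Lambda(1-i/P)}.$$
Apply Lemma 3 with $\alpha_0=(i-1)/P$ and $\alpha_1=i/P$. The ranges of integration do not overlap, so
$$B\ge(1-o(1))\frac\Lambda P\sum_{i=1}^{P-1}\Gamma\big(d,2\Lambda(1-i/P)\big)\ge(1-o(1))\int_0^{\Lambda(1-1/P)}\Gamma(d,2s)\,ds .$$
By (2), the omitted range carries at most a fraction $K/P$ of the full integral. Let $P\to\infty$. ∎

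### A.6 Proof of Theorem 3

Take $R=1$.

**Lower bounds.** Let $\mathcal A$ be $\mu$-GDP, let $X_0$ be the all-null data set, and fix $j>0$. Averaging over the unit ball about $\theta_1$ gives a point $\theta^*$ in that ball with
$$\mathbb P(\|\mathcal A(X_0)-\theta^*\|\le e^{-j})\le e^{-dj}.$$
The data set with $n$ copies of $\frac Q2\|\theta-\theta^*\|^2$ and null records elsewhere lies in $\mathcal P$, at distance $n$ from $X_0$. On it, (MS) gives the same event probability at least $1-e^{-2(\Lambda-j)}$.

Put $z(x)=-\Phi^{-1}(e^{-x})$, so that $z(x)\ge\sqrt{2x}-K$ for $x\ge1$. Apply Definition 1 $n$ times, with $j=\Lambda d/(d+2)-1$. This yields
$$n\mu\ge z(dj)+z(2(\Lambda-j))\ge(1-o(1))\sqrt{2(d+2)\Lambda}.$$
Under (HP) with $\beta\le1/2$, the choice $j=\Lambda$ gives $n\mu\ge z(d\Lambda)=(1-o(1))\sqrt{2d\Lambda}$.

**Upper bound.** Suppose $X,X'\in\mathcal P$ have different minimizers $\theta,\theta'$. Then $\|\nabla L_X(\theta')\|\ge\lambda\|\theta-\theta'\|$, while each record of $X$ has gradient norm at most $Q\|\theta-\theta'\|$ at $\theta'$. So at least $n$ records of $X$ have nonzero gradient at $\theta'$. These records are non-null and do not occur in $X'$. By symmetry, going from $X$ to $X'$ takes at least $n$ deletions and $n$ insertions. Their distance is thus at least $2n$.

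For any data set $X$, put $s(X)=(n-\operatorname{dist}(X,\mathcal P))_+$. If $s(X)>0$, let $\theta(X)$ be the minimizer of a nearest member of $\mathcal P$. By the preceding paragraph, $\theta(X)$ is well defined, and it agrees on neighbors that both have $s>0$.

Let $\nu$ be uniform on the ball of radius $2$ about $\theta_1$. Let $\nu_\theta(r)$ be the $\nu$-measure of the ball of radius $r$ about $\theta$. Given $z\in\mathbb R$, let $\mathcal K_\theta(z)$ draw a point $Y$ from $\nu$ conditioned on $\nu_\theta(\|Y-\theta\|)=\Phi(z)$. For $Z\sim\mathcal N(0,1)$, the law of $\mathcal K_\theta(Z)$ is $\nu$ for every $\theta$.

The algorithm outputs
$$\mathcal K_{\theta(X)}\big(Z-\mu s(X)\big),$$
or a sample from $\nu$ if $s(X)=0$. On two neighbors, the output laws are the same post-processing of two unit-variance Gaussians whose means differ by at most $\mu$. The algorithm is therefore $\mu$-GDP.

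For $X\in\mathcal P$ we have $s(X)=n$. The error is at most $3$, and $\nu_{\theta^*}(r)\ge(r/6)^d$ for $r\le3$. Hence the error is at most $6\,\Phi(Z-n\mu)^{1/d}$. Use $\Phi(x)\le e^{tx+t^2/2}$ with $t=n\mu d/(d+2)$. The mean-square error is at most
$$36\exp\Big(-\frac{2tn\mu}d+\frac{t^2(d+2)}{d^2}\Big)=36\exp\Big(-\frac{n^2\mu^2}{d+2}\Big).$$
A cost of $(d+2)(2\Lambda+\log36)$ therefore suffices. ∎

### A.7 Proof of Proposition 3

Use $X^\circ$ and the notation of Appendix A.4. Here $a_t=a$ is constant, and $v_t=v_T\varrho^{T-t}$ for some $\varrho\ge1$. Put $\alpha=4e^{-\Lambda}\le1/4$. Then (MS) gives $\mathbb P(r_{T+1}>\alpha)\le1/16$.

Project each noise vector on the direction of the error after the gradient step, using any fixed direction if that error is zero. This gives
$$r_{t+1}\ge(r_t-A_t)_++\sqrt{v_t}\,Z_t',$$
where the $Z_t'$ are independent standard normals, independent of the batches.

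Sum these inequalities from step $t$ onward. The relevant sum of the $A_s$ is at most twice its mean with probability at least $1/2$. Independently, the Gaussian sum exceeds $\sqrt{V_t}$ with probability $\Phi(-1)>1/8$. Both happen with probability greater than $1/16$, so
$$\sqrt{V_t}\le\alpha+2(T-t)a\quad\text{for all }t,\qquad 1+\sqrt{V_1}\le\alpha+2Ta .$$
The second inequality gives $Ta\ge3/8$ and $V_1\le4T^2a^2$. Apply the first to the last $j=\lceil\alpha/a\rceil\le T$ steps. It gives $jv_T\le9\alpha^2$, and hence $v_T\le9\alpha a$.

Let $x=(T-1)\log\varrho$ and $G=\sum_{i=0}^{T-1}\varrho^{-i}$. At least $T/(1+x)$ terms of $G$ are at least $1/e$. Consequently,
$$B=\frac{a^2G}{v_T}\ge\frac{e^\Lambda}{K(1+x)},\qquad B=\frac{a^2G^2e^x}{V_1}\ge\frac{e^x}{K(1+x)^2}.$$
Use the first bound if $x\le\Lambda$ and the second if $x>\Lambda$. Either way, $B\ge e^\Lambda/(K\Lambda^2)$. ∎
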